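# Dithered Coupled Response: Whole-Sequence Convergence and a Composition-Free Privacy Floor for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Faes and Amir Haeri analyze a vertical federated method in which $P$ parties fit nonconvex local models and interact through a noisy shared score of length $m$. Their main theorem gives convergence of the iterates at zero noise. Under a fixed privacy budget it bounds only the best iterate, whose squared stationarity error is of order $\nu$ at the best horizon, where $\nu$ is the noise norm of a single private release. We give an iteration on the same objective and the same noisy score, in which each party solves its local subproblem exactly. It can run forever on a finite budget, and its whole sequence of iterates converges almost surely, with finite length. For any fixed value of the label holder's block, the squared stationarity error and the gap to the *global* optimum are both $O(\nu^2\log^2 2P)$. The label holder's block can be optimized too: at no cost for single-label block-term regression, and by one private selection step in general. We prove an $\Omega(\nu^2)$ lower bound for all jointly private mechanisms under the joint $\ell_2$ clip. A stopped variant matches it up to a constant whenever $P\lesssim m\log(1/\delta)/\varepsilon^2$. For rank-$(L,L,1)$ block terms, the local solve is one truncated SVD.

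**Index Terms**—Differential privacy, vertical federated learning, nonconvex optimization, dual decomposition, block-term regression, minimax rates.

## I. INTRODUCTION

In vertical federated learning, several parties hold different features of one cohort. In the model of Faes and Amir Haeri [1], each party maps its features to a score vector of norm at most $c$. The sum of the scores is regressed on the labels, and a service provider protects the parties by adding Gaussian noise to that sum.

Let $\sigma^2$ be the variance that would spend the entire budget on one release, and put $\nu=\sqrt m\,\sigma$. Spreading the budget over $K$ rounds multiplies the variance by $K$. Without clipping bias, the main result of [1, Thm. 2] then takes the form

$$\min_{k<K}\mathbb E\|\mathcal G^k\|^2\le \frac{A_1}{K}+A_2\,\kappa^2K\nu^2. \tag{1}$$

Here $\mathcal G^k$ is the proximal-gradient mapping, $\kappa$ converts score error into gradient error, and $A_1,A_2$ depend on the step size and the initial gap. The best choice of $K$ leaves a bound of order $\nu$. The theorem does not control the objective value. It gives convergence of the iterates only at zero noise, and [1] lists the noisy case as open.

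This paper improves all three aspects by changing the local update. Each party perturbs the broadcast once and for all by a small random offset, its *dither*, and plays an exact best response. Best responses of nonconvex models jump where two minimizers tie. Our key observation is that a private broadcast cannot learn enough about a party's dither to settle on one of its ties.

*a) Contributions:*

1. **Whole-sequence convergence under noise** (Thm. 1b). Noise is added in every round and the total budget is finite. The iterates have finite length almost surely.
2. **A composition-free floor and global optimality** (Thm. 1c). After an explicit number of rounds, all iterates have squared stationarity error $O(\nu^2\log^2 2P)$. The same rate bounds the gap to the global minimum over the parties' blocks. Prop. 1 removes the logarithm unless $P$ is very large.
3. **The label holder's block** (Thm. 2, Cor. 1). We extend the guarantees to all blocks. For single-label rank-$(L,L,1)$ regression the complete method is polynomial.
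4. **Lower bounds under the joint clip** (Thm. 3). The order $\nu^2\asymp mc^2\log(1/\delta)/\varepsilon^2$ is necessary for both criteria. The joint-clip lower bound of [1, Prop. 3], stated for a profiled risk, contains neither $m$ nor $\log(1/\delta)$.

## II. RELATED WORK

*a) Private nonconvex optimization.* The method of [1] is a noisy version of proximal alternating linearized minimization [2]. Its prediction-risk corollary evaluates a noisy copy of the ideal score, so it does not bound the objective at the iterates. For a shared parameter and record-level privacy, Arora et al. [3] bound the squared gradient by the $4/3$ power of the one-shot noise level for smooth nonconvex losses. They nearly reach the second power for smooth convex losses. We obtain the second power with nonconvex local models by using the additive coupling. Auddy, Cai and Chakraborty [4] give minimax rates for two-server vertical linear regression under record-level privacy. We protect a party's entire tensor, as [1] does.

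*b) Joint privacy and dual decomposition.* Joint privacy is due to Kearns et al. [5]. The closest algorithm to ours is that of Hsu, Huang, Roth and Wu [6], from whom we take the idea of best responses to noisy public prices. They treat convex programs with coupling constraints, return averaged iterates, and obtain an error of first order in the noise. Cummings et al. [7] privately compute equilibria of aggregative games and round them by independent sampling. Bonnans et al. [8] use such sampling for nonprivate nonconvex aggregative problems. Independent sampling adds variance $Pc^2$ to the score, which dominates $\nu^2$ for large $P$. Theorem 1 avoids this term.

*c) Tools.* Our inner loop is the weighted subgradient method of [9]. Geometrically increasing regularization was used to make gradients small in [10], [3], and for private localization in [11]. Random perturbations break ties at market prices in [12], and [13] samples near a minimizer to find points with small subdifferential. Using privacy to compare a process with an independent one is a standard idea in adaptive data analysis [14]. Here that idea is applied to the dither.

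**TABLE I.** Guarantees under a fixed budget, with the label holder's block fixed and problem constants suppressed.

| | local step | squared stationarity | global gap | iterates converge |
|---|---|---|---|---|
| [1, Thm. 2] | prox-gradient | $\nu$ | none | at zero noise |
| Thm. 1 | exact response | $\nu^2\log^22P$ | $\nu^2\log^22P$ | almost surely |
| Prop. 1 | exact response | $\nu^2+Pc^2$ | $\nu^2+Pc^2$ | finite run |
| Thm. 3 (lower bound) | any | $\nu^2$ | $\nu^2$ | |

## III. SETUP

*a) Coupled objective.* The active party holds $F\in\mathbb R^{m\times C}$. The objective of [1] is

$$\mathcal L(\theta,w)=H(t(\theta),w)+\sum_{p=1}^Pg_p(\theta_p),\qquad H(t,w)=\|F-tw^\top\|_F^2,\qquad t(\theta)=\sum_{p=1}^Pt_p(\theta_p). \tag{2}$$

In [1], $g_p$ is an $\ell_1$ penalty on a core, and the active block is $w=d\mathbf q$ with $|d|\le D$ and $\|\mathbf q\|\le Q$. So $w$ ranges over the ball $W\subset\mathbb R^C$ of radius $R=DQ$. Write $\mathcal L^*$ for the minimum of (2) over $\theta_p\in\Theta_p$ and $w\in W$.

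**Assumption 1.** *(i) Each $\Theta_p$ is nonempty, compact and semi-algebraic, and $g_p,t_p$ are continuous and semi-algebraic. (ii) $\|t_p\|\le c$ on $\Theta_p$. (iii) $t_p$ is $C^1$ near $\Theta_p$, with Jacobian norm at most $B$ on $\Theta_p$.*

The triple $(\Theta_p,g_p,t_p)$ is party $p$'s private input. Nothing is assumed convex. We normalize $\min g_p=0$, let $\mathcal K\subset\mathbb R^m$ be the ball of radius $Pc$, and put $\kappa=2BR^2$, which is the constant of [1].

Party $p$'s stationarity error is

$$s_p(\theta,w)=\operatorname{dist}\big(0,\partial_{\theta_p}\mathcal L(\theta,w)\big),$$

where $\partial$ is the limiting subdifferential and $\mathcal L$ includes the indicator of $\Theta_p$. When $g_p$ and $\Theta_p$ are convex, nonexpansiveness of the prox shows that $s_p$ dominates the block's proximal-gradient mapping. We state bounds per block. Summing them contributes a factor $P$, which [1] absorbs into its constants.

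**Definition 1** (Joint privacy [5], [15]). *The view against party $p$ consists of all public messages, $w$, and the iterates of all other parties. Let $\mathbb P,\mathbb Q$ be its laws on two inputs that differ only at party $p$. A mechanism is jointly $(\varepsilon,\delta)$-DP if always $\mathbb P(S)\le e^\varepsilon\mathbb Q(S)+\delta$. It is jointly $\rho$-zCDP if always $\mathbb P\ll\mathbb Q$ and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\beta\le e^{\beta(\beta-1)\rho}$ for all $\beta>1$.*

As in [1], adjacency changes one party's local data, so $F$ is fixed. The provider is trusted with exact sums.

By [15], zCDP budgets add under composition, $\varepsilon_0$-DP implies $\varepsilon_0^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Throughout,

$$0<\rho\le1,\qquad \sigma^2=2c^2/\rho,\qquad \nu^2=m\sigma^2.$$

For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\rho=\varepsilon^2/(18\ln(1/\delta))$ makes even a $2\rho$-zCDP mechanism $(\varepsilon,\delta)$-DP.

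*b) Responses and duality.* Fix $w\ne0$. Put $a=2\|w\|^2$ and $y(z)=\nabla_tH(z,w)=az-2Fw$. Define

$$\varphi_p(y)=\min_{\theta_p\in\Theta_p}\{g_p(\theta_p)+\langle y,t_p(\theta_p)\rangle\},\qquad \varphi=\sum_p\varphi_p. \tag{3}$$

Each $\varphi_p$ is concave and $c$-Lipschitz, with $\varphi_p(0)=0$. The *response* $\hat\theta_p(z)$ is a minimizer in (3) at $y=y(z)$, chosen by a fixed semi-algebraic rule such as the lexicographically smallest. The function $f_p(z)=-\varphi_p(y(z))/a$ is convex and $c$-Lipschitz, and $-t_p(\hat\theta_p(z))\in\partial f_p(z)$.

Let $\mathcal D(z,w)=\|F\|_F^2-\|w\|^2\|z\|^2+\varphi(y(z))$. Expanding the square gives, for all $\theta$ and $z$,

$$\mathcal L(\theta,w)=\mathcal D(z,w)+\|w\|^2\|t(\theta)-z\|^2+\sum_p\big[g_p(\theta_p)+\langle y(z),t_p(\theta_p)\rangle-\varphi_p(y(z))\big]. \tag{4}$$

The brackets are nonnegative, so $V(w):=\max_z\mathcal D(z,w)\le\min_\theta\mathcal L(\theta,w)$. The function $\mathcal D(\cdot,w)$ is $a$-strongly concave. With $\partial\varphi$ denoting the superdifferential, its maximizer $z_w$ satisfies

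$$z_w\in\partial\varphi(y(z_w))\subset\mathcal K. \tag{5}$$

*c) The iteration.* Set

$$J=3+\lceil11\log_2P\rceil,\qquad b_j=\frac{(J+j)(J+j+1)}{J},\qquad \tau=\frac{c}{P\sqrt m},\qquad \alpha_k=\frac{2k}{T(T+1)}.$$

Then $\sum_{j\ge0}1/b_j=1$, and $b_j\le4J$ for $j<J$.

> **Algorithm 1: Dithered Coupled Response (one deflation block)**
>
> **Input:** $w\in W\setminus\{0\}$, budget $\rho$, stage length $T$.
>
> Each party independently draws $\xi_p\sim\mathcal N(0,\tau^2I_m)$, once. Set $u_0=0$.
>
> For each stage $j=0,1,2,\dots$, set $v_1=0$, and for $k=1,\dots,T$:
>
> 1. Broadcast $z_k=u_j+2^{-j}(v_k-u_j)$.
> 2. Party $p$ sets $\theta_p=\hat\theta_p(z_k+\xi_p)$. Write $t^{(k)}=t(\theta)$.
> 3. The provider releases $\tilde t^{(k)}=t^{(k)}+\zeta_k$, with fresh $\zeta_k\sim\mathcal N(0,Tb_j\sigma^2I_m)$.
> 4. Set $v_{k+1}=\Pi_{\mathcal K}\big(v_k-\tfrac2{k+1}(v_k-\tilde t^{(k)})\big)$.
>
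> End the stage with $u_{j+1}=\sum_k\alpha_kz_k$.

Write $z^n,\theta^n$ for the broadcast and the iterate in round $n=jT+k$. All broadcasts and all $u_j$ lie in $\mathcal K$. The broadcasts of stage $j$, and hence $u_{j+1}$, lie within $2^{1-j}Pc$ of $u_j$. Therefore

$$\|z^n-u_j\|\le2^{2-j}Pc\qquad\text{for all }n>jT. \tag{6}$$

So for every transcript, $(z^n)$ has finite length and a limit $z^\infty$.

## IV. PRIVACY AVOIDS TIES

Convergence of $z^n$ does not imply convergence of $\theta^n$, since $\hat\theta_p$ is discontinuous. Dithering alone does not settle the matter either, because $z^\infty$ depends on the dithers. Privacy limits that dependence.

**Lemma 1** (Infinite-horizon privacy). *Fix the dithers. Consider two runs that differ only in the rule by which party $p$ maps a broadcast to a score of norm at most $c$. The laws $\mathbb P,\mathbb Q$ of their infinite transcripts satisfy $\mathbb P\ll\mathbb Q$ and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\beta\le e^{\beta(\beta-1)\rho}$ for all $\beta>1$.*

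*Proof.* Given the past, a release in stage $j$ is Gaussian in both runs, with the same covariance and with means at most $2c$ apart. Its likelihood ratio therefore has conditional $\beta$th moment at most

$$\exp\Big(\beta(\beta-1)\frac{2c^2}{Tb_j\sigma^2}\Big)=\exp\Big(\frac{\beta(\beta-1)\rho}{Tb_j}\Big).$$

The likelihood ratios of the first $n$ releases thus form a $\mathbb Q$-martingale with $\beta$th moments at most $e^{\beta(\beta-1)\rho}$. It converges in $L^\beta$, and its limit is $d\mathbb P/d\mathbb Q$. $\square$

**Lemma 2** (Tie avoidance). *For every party $p$:*

*(a) Almost surely, $\hat\theta_p$ is Lipschitz on a neighborhood of $z^\infty+\xi_p$.*

*(b) For $r>0$, let $\omega_p$ be the diameter of the set of all subgradients of $f_p$ at points within distance $r$ of $u_J+\xi_p$. Then $\mathbb E\,\omega_p^2\le16c^2\sqrt m\,(r/\tau)^{1/4}$.*

*Proof.* Let $\mathbb P$ be the joint law of the dithers and the transcript. Let $\mathbb Q$ be that law when party $p$ always reports $0$. Under $\mathbb Q$, the dither $\xi_p$ is independent of the transcript, and so of $u_J$ and $z^\infty$. Lemma 1 with $\beta=2$ and the Cauchy–Schwarz inequality give, for any $X\ge0$,

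$$\mathbb E_{\mathbb P}X\le e^\rho(\mathbb E_{\mathbb Q}X^2)^{1/2}. \tag{7}$$

(a) A semi-algebraic map on $\mathbb R^m$ is $C^1$ outside a closed Lebesgue-null set [16, Ch. 7]. Under $\mathbb Q$, the point $z^\infty+\xi_p$ avoids that set almost surely. By (7), it also does so under $\mathbb P$.

(b) Fix $x\in\mathbb R^m$ and $h>0$. Let $\gamma,\gamma'$ be subgradients of $f=f_p$ at points within $r$ of $x$. The subgradient inequality and the Lipschitz bound give

$$f(x+he_i)\ge f(x)-2cr+h\gamma_i,\qquad f(x-he_i)\ge f(x)-2cr-h\gamma'_i.$$

Add these inequalities, use the symmetry between $\gamma$ and $\gamma'$, and sum over $i$:

$$\|\gamma-\gamma'\|\le\sum_{i=1}^m\frac{f(x+he_i)+f(x-he_i)-2f(x)+4cr}{h}.$$

For $\xi\sim\mathcal N(0,\tau^2I)$, the smoothed function $\bar f(u)=\mathbb Ef(u+\xi)$ satisfies $\partial_i^2\bar f(u)=\tau^{-2}\mathbb E[\xi_i\,\partial_if(u+\xi)]\le c/\tau$. Take $x=u_J+\xi_p$ and $h=2\sqrt{r\tau}$. Then

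$$\mathbb E_{\mathbb Q}\,\omega_p\le m\Big(\frac{ch}{\tau}+\frac{4cr}{h}\Big)=4mc\sqrt{r/\tau}.$$

Since $\omega_p\le2c$, we have $\mathbb E_{\mathbb Q}\,\omega_p^4\le32mc^4\sqrt{r/\tau}$. Apply (7) to $X=\omega_p^2$, using $\rho\le1$ and $e\sqrt{32}<16$. $\square$

## V. DITHERED COUPLED RESPONSE

Two more lemmas lead to the main theorem. The first reduces both utility criteria to the mismatch between the broadcast and the score it induces.

**Lemma 3** (Mismatch controls utility). *Let $\theta_p=\hat\theta_p(z+\xi_p)$ for all $p$, and let $t=t(\theta)$. Then*

$$s_p(\theta,w)\le\kappa\|t-z-\xi_p\|,\qquad \mathcal L(\theta,w)-V(w)\le\|w\|^2\Big(\|t-z\|^2+4c\sum_p\|\xi_p\|\Big).$$

*Proof.* Let $A_p$ be the Jacobian of $t_p$ at $\theta_p$. By optimality in (3), $-A_p^\top y(z+\xi_p)$ is a subgradient at $\theta_p$ of $g_p$ plus the indicator of $\Theta_p$. Adding $\nabla_{\theta_p}H=A_p^\top y(t)$ gives $aA_p^\top(t-z-\xi_p)\in\partial_{\theta_p}\mathcal L$. This proves the first bound.

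The $p$th bracket in (4) equals $\varphi_p(y(z+\xi_p))-\varphi_p(y(z))-a\langle\xi_p,t_p(\theta_p)\rangle$, which is at most $2ac\|\xi_p\|$. Together with $\mathcal D(z,w)\le V(w)$, this proves the second. $\square$

The mismatch $z-t$ is a subgradient at $z$ of the strongly convex function

$$\psi(z)=\tfrac12\|z\|^2+\sum_pf_p(z+\xi_p).$$

Put $r=2^{2-J}Pc$ and $\mathcal E=4P^2c^2/T+4J\nu^2$.

**Lemma 4** (A small subgradient near $u_J$). *There are a point $\bar z_J$ within $r$ of $u_J$ and a subgradient $\gamma_J\in\partial\psi(\bar z_J)$ with $\mathbb E\|\gamma_J\|^2\le8J\mathcal E$.*

*Proof.* Let $\mu_j=2^j-1$. The function $\psi_j=\psi+\frac{\mu_j}2\|\cdot-u_j\|^2$ is $2^j$-strongly convex. Let $\bar z_j$ be its minimizer. Then $\gamma_j:=\mu_j(u_j-\bar z_j)\in\partial\psi(\bar z_j)$, and $\gamma_0=0$. Optimality also gives

$$\bar z_j=u_j+2^{-j}(\bar v-u_j)\quad\text{for some }\bar v\in-\sum_p\partial f_p(\bar z_j+\xi_p)\subset\mathcal K.$$

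In particular $\|\bar z_J-u_J\|\le r$.

*One stage.* For $v\in\mathcal K$, put $d_k=\|v_k-v\|^2$ and $Q_k(v)=\langle v_k-t^{(k)},v_k-v\rangle-d_k/2$. Nonexpansiveness of the projection in step 4 gives

$$Q_k(v)\le\frac{k-1}4d_k-\frac{k+1}4d_{k+1}+\frac{\|v_k-\tilde t^{(k)}\|^2}{k+1}+\langle\zeta_k,v_k-v\rangle.$$

After multiplication by $\alpha_k$ the first two terms telescope, as in [9]. So, simultaneously for all $v\in\mathcal K$,

$$\sum_k\alpha_kQ_k(v)\le\sum_k\frac{\alpha_k\|v_k-\tilde t^{(k)}\|^2}{k+1}+\sum_k\alpha_k\langle\zeta_k,v_k-v\rangle. \tag{8}$$

Since $\sum_k\alpha_k/(k+1)\le2/T$, the first sum on the right has mean at most $2(4P^2c^2/T+b_j\nu^2)$. For $v=\bar v$ the second has mean zero, because $\bar v$ is determined before the stage begins.

Now $v_k-t^{(k)}=z_k-t^{(k)}+\mu_j(z_k-u_j)\in\partial\psi_j(z_k)$, and $z_k-\bar z_j=2^{-j}(v_k-\bar v)$. Strong convexity gives $\psi_j(z_k)-\psi_j(\bar z_j)\le2^{-j}Q_k(\bar v)$. By Jensen's inequality, $\mathrm{err}_j:=\psi_j(u_{j+1})-\psi_j(\bar z_j)$ satisfies

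$$\mathbb E\,\mathrm{err}_j\le2^{1-j}\mathcal E\qquad(j<J). \tag{9}$$

*Between stages.* Expanding the quadratic term of $\psi_j$ around $\bar z_j$ gives

$$\psi(u_{j+1})\le\psi(\bar z_j)+\langle\gamma_j,u_{j+1}-\bar z_j\rangle+\mathrm{err}_j.$$

Combine this with the subgradient inequalities at $\bar z_{j+1}$ and at $\bar z_j$:

$$\langle\gamma_{j+1},u_{j+1}-\bar z_{j+1}\rangle\le\psi(u_{j+1})-\psi(\bar z_{j+1})\le\langle\gamma_j,u_{j+1}-\bar z_{j+1}\rangle+\mathrm{err}_j.$$

Multiplying by $\mu_{j+1}$ gives $\|\gamma_{j+1}\|^2\le\langle\gamma_j,\gamma_{j+1}\rangle+\mu_{j+1}\mathrm{err}_j$. Hence

$$\|\gamma_{j+1}\|^2\le\|\gamma_j\|^2+2\mu_{j+1}\mathrm{err}_j.$$

By (9), the last term has mean at most $8\mathcal E$. Sum over $j<J$. $\square$

**Theorem 1** (Dithered Coupled Response). *Under Assumption 1, fix $w\in W\setminus\{0\}$ and $T\ge1$, and put*

$$\Phi=\min\Big\{8P^2c^2,\ \ 100\Big(\frac{JP^2c^2}{T}+J^2\nu^2\Big)\Big\}.$$

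*(a) The infinite run of Algorithm 1 is jointly $\rho$-zCDP.*

*(b) Almost surely $\sum_n\|\theta^{n+1}-\theta^n\|<\infty$, so the whole sequence converges to a point $\theta^\infty$.*

*(c) For every $p$, with suprema over $JT<n\le\infty$,*

$$\mathbb E\sup_n s_p(\theta^n,w)^2\le2\kappa^2\Phi,\qquad \mathbb E\sup_n\big[\mathcal L(\theta^n,w)-V(w)\big]\le\|w\|^2\Phi. \tag{10}$$

*Since $V(w)\le\min_\theta\mathcal L(\theta,w)$, the second inequality bounds the global gap. For every $T\ge\rho P^2/m$ we have $\Phi=O(\nu^2\log^22P)$.*

*Proof.* (a) The dithers are independent of the input. Given them, the other parties' iterates are functions of the transcript and of those parties' own data. Apply Lemma 1 and post-processing.

(b) By Lemma 2(a), almost surely $z^n+\xi_p$ eventually stays in a ball on which $\hat\theta_p$ is Lipschitz. Since $(z^n)$ has finite length, so does $(\theta_p^n)$. Its limit is $\hat\theta_p(z^\infty+\xi_p)$.

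(c) Let $M=\sup_n\|z^n-t(\theta^n)\|$. We have $\mathbb E\|\xi_p\|^2=c^2/P^2$. By Lemma 3 it therefore suffices to show that $\mathbb EM^2+4c^2\le\Phi$.

Always $M\le2Pc$, which gives the first entry of the minimum. That entry is the smaller one when $m>4P^2$, so assume $m\le4P^2$. The choice of $J$ then gives $r\le c$ and $r/\tau\le P^{-8}$.

By (6) and Lemma 4, both $z^n$ and $\bar z_J$ lie within $r$ of $u_J$. The vectors $z^n-t(\theta^n)$ and $\gamma_J$ are subgradients of $\psi$ at these two points. Comparing them summand by summand gives

$$M\le\|\gamma_J\|+2r+\sum_p\omega_p.$$

Lemma 2(b) gives $\mathbb E(\sum_p\omega_p)^2\le16c^2\sqrt m$. Since $2mc^2\le\nu^2$ and $J\mathcal E\ge36\nu^2$,

$$\mathbb EM^2+4c^2\le3\big(8J\mathcal E+4c^2+16c^2\sqrt m\big)+4c^2\le24J\mathcal E+32\nu^2\le25J\mathcal E.$$

This is the second entry of the minimum. $\square$

In (1), running longer raises the privacy term. In (10), running longer only lowers the optimization term. The remaining logarithm can be removed when $P$ is not too large.

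**Proposition 1** (Stopped variant). *Run only stage $0$, with $b_0=1$ and no dithers. Let each party independently keep its round-$k$ response with probability $\alpha_k$. The result is jointly $\rho$-zCDP and satisfies (10), without the suprema, with $\Phi$ replaced by*

$$\Phi'=32P^2c^2/T+16\nu^2+Pc^2.$$

*In particular, $\Phi'=O(\nu^2)$ when $T\ge\rho P^2/m$ and $P\le m/\rho$.*

The proof is in Appendix A.

It remains to choose $w$. Put $\ell=2P^2c^2$ and $\kappa_0=2\|F\|_{\rm op}+4RPc$. The stationarity error of the active block is its gradient mapping

$$s_0(t,w)=\ell\,\big\|w-\Pi_W\big(w-\nabla_wH(t,w)/\ell\big)\big\|.$$

Since $\nabla_wH=2\|t\|^2w-2F^\top t$, the function $s_0(\cdot,w)$ is $\kappa_0$-Lipschitz on $\mathcal K$. For $t\in\mathcal K$, the descent lemma gives

$$s_0(t,w)^2\le2\ell\big[H(t,w)-\min_{w'\in W}H(t,w')\big]. \tag{11}$$

**Theorem 2** (All blocks). *Under Assumption 1 there is a one-round $\rho$-zCDP selection of $w$ in which the provider sees only sums over parties. Following it with Algorithm 1, with $T\ge\rho P^2/m$, is jointly $2\rho$-zCDP. Theorem 1(b) and (c) hold conditionally on $w$. Moreover, for $JT<n\le\infty$,*

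$$\mathbb E\,s_0(t(\theta^n),w)^2=O\big(\kappa_0^2(m+C^2)\sigma^2\log^22P\big),$$

$$\mathbb E\,\mathcal L(\theta^n,w)-\mathcal L^*=O\big(R^2m\sigma^2\log^22P+R\kappa_0C\sigma\log2P\big).$$

*The implied constants are absolute.*

The proof is in Appendix B. When $C\le\sqrt m$, every block therefore has squared stationarity error of order $\nu^2\log^2 2P$. The selection uses a table of size $(2P)^{O(m+C)}$, so it shows what privacy permits but is not efficient. With a single label it is unnecessary, as we show next.

## VI. INSTANTIATION AND DISCUSSION

*a) Vertical block-term regression.* Let party $p$ hold matrices $X_1,\dots,X_m$, one per sample. A rank-$(L,L,1)$ model has factors $U_1,U_2$ with $L$ orthonormal columns and a core $G\in\mathbb R^{L\times L}$. Its score and penalty are

$$(t_p)_i=\langle X_i,U_1GU_2^\top\rangle,\qquad g_p=\lambda_p\|G\|_1,\qquad\lambda_p\ge0.$$

The party enforces Assumption 1(ii) by imposing $\|G\|_F\le r_p$, where $r_p$ times the operator norm of its sample-mode unfolding is at most $c$.

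**Proposition 2** (Closed-form response). *Let $\varsigma_1\ge\dots\ge\varsigma_L$ be the leading singular values of $A=-\sum_iy_iX_i$, and put $h_l=(\varsigma_l-\lambda_p)_+$. A minimizer in (3) takes $U_1,U_2$ to be the corresponding singular vectors and $G=r_p\operatorname{diag}(h)/\|h\|$, with $G=0$ if $h=0$.*

*Proof.* This is a form of singular value thresholding [17]. Let $\chi$ be the vector of singular values of a feasible core. The triangle inequality for the nuclear norm gives $\|G\|_1\ge\sum_l\chi_l$. Von Neumann's trace inequality gives $\langle A,U_1GU_2^\top\rangle\le\sum_l\varsigma_l\chi_l$. The objective in (3) is therefore at least $-\langle h,\chi\rangle\ge-r_p\|h\|$, and the stated point attains this value. $\square$

**Corollary 1** (One label). *For block-term regression with $C=1$, run Algorithm 1 with $w=R$. For $JT<n\le\infty$,*

$$\mathbb E\,\mathcal L(\theta^n,R)-\mathcal L^*\le R^2\Phi,\qquad \mathbb E\,s_p^2\le2\kappa^2\Phi,\qquad \mathbb E\,s_0^2\le\kappa_0^2\Phi.$$

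*The stopped variant satisfies the same bounds with $\Phi'$.*

*Proof.* Given a feasible $(\theta,w)$, multiply every core by $w/R$ and replace $w$ by $R$. This preserves feasibility and $H$, and does not increase the penalty. Hence $\min_\theta\mathcal L(\theta,R)=\mathcal L^*$, and (10) gives the first two bounds. The bracket in (11) is at most $\mathcal L-\mathcal L^*$, and $2\ell R^2\le\kappa_0^2$. This gives the third. $\square$

*b) Communication and computation.* The floor is reached after $O((1+\rho P^2/m)\log2P)$ rounds. A round exchanges $O(Pm)$ scalars and costs each party two contractions and one truncated SVD. The global gap in Corollary 1 involves no feature dimension, Jacobian bound, label norm or initialization.

### A. Optimality under the joint clip

**Theorem 3** (Lower bounds). *Let $P\ge2$, $m\ge3$, $0<\varepsilon\le1$ and $e^{-(m-1)/100}\le\delta\le(\varepsilon/m)^2$. Put*

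$$\Phi_*=c^2\min\{P^2,\ m\ln(1/\delta)/\varepsilon^2\}.$$

*For every jointly $(\varepsilon,\delta)$-DP mechanism that returns a feasible $(\theta,w)$, each of the following holds on some block-term instance, with absolute constants.*

*(a) With $C=1$: $\ \mathbb E\mathcal L(\theta,w)-\mathcal L^*=\Omega(R^2\Phi_*)$.*

*(b) With $C=1$, $B=\sqrt3\,c$ and $w$ fixed at $R$: $\ \frac1P\sum_p\mathbb E\,s_p^2=\Omega(\kappa^2\Phi_*)$.*

*(c) With $C=2$: $\ \mathbb E\mathcal L(\theta,w)-\mathcal L^*=\Omega(R\kappa_0c\min\{P,1/\varepsilon\})$.*

The proof is in Appendix C. By (a) and (b), Theorem 1 and Corollary 1 are optimal up to $\log^22P$. Together with Proposition 1 they are optimal up to a constant when $P\le m/\rho$.

Part (c) shows that the objective bound of Theorem 2 must contain a term linear in $c/\varepsilon$ once there are two labels. Part (b) fixes $w$ because zero cores and $w=0$ form a data-independent critical point of (2). This is also a reason to bound the objective as well as stationarity.

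*a) Rate and scope.* Our guarantees concern Algorithm 1, and we make no new claim about the prox-gradient iteration of [1]. Exact responses always exist under Assumption 1, but beyond models such as that of Proposition 2 they may be expensive to compute.

Assumption 1(ii) is the regime in which the clip does not bind. If it does bind, one may take $t_p$ to be the clipped score. Assumption 1(iii) is used only to bound $s_p$, so the other conclusions of Theorems 1 and 2 then hold for the clipped objective.

Finally, party-level privacy needs many parties. For $P\lesssim\sqrt{m\ln(1/\delta)}/\varepsilon$, the lower bound $\Phi_*$ has the order of the trivial bound $P^2c^2$.

## VII. CONCLUSION

A finite privacy budget is compatible with convergence of the whole sequence of iterates. The limit can be nearly as accurate as a single private release of the score allows, both in stationarity and in global objective value. Three questions remain open: whether the logarithm is needed for $P\gg m/\rho$, whether the multi-label selection can be made efficient, and whether prox-gradient steps alone can reach the same floor.

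## APPENDIX

### A. Proof of Proposition 1

Privacy follows as in Lemma 1, since the final sampling is local. In stage $0$ we have $z_k=v_k$. Put

$$\bar t=\sum_k\alpha_kt^{(k)},\qquad\bar\zeta=\sum_k\alpha_k\zeta_k,\qquad M_k=\langle z_k-z_w,z_w-t^{(k)}\rangle.$$

Evaluate the brackets in (4) at $z=z_w$ and at the round-$k$ responses. By (5), their sum is

$$\varphi(y(z_k))-\varphi(y(z_w))-a\langle z_k-z_w,t^{(k)}\rangle\le aM_k.$$

In particular $M_k\ge0$.

We have $Q_k(z_w)=M_k+\frac12\|z_k-z_w\|^2$ and $Q_k(v)=\frac12\|z_k-t^{(k)}\|^2-\frac12\|v-t^{(k)}\|^2$. Therefore

$$\Gamma:=\sum_k\alpha_kQ_k(\bar t)=\sum_k\alpha_k\Big(M_k+\tfrac12\|z_k-z_w\|^2\Big)+\tfrac12\|\bar t-z_w\|^2.$$

Apply (8) with $v=\bar t$. Its last sum is the mean-zero term $\sum_k\alpha_k\langle\zeta_k,z_k-z_w\rangle$ plus

$$\langle\bar\zeta,z_w-\bar t\rangle\le\|\bar\zeta\|^2+\Gamma/2.$$

Since $\mathbb E\|\bar\zeta\|^2\le2\nu^2$, we obtain $\mathbb E\Gamma\le16P^2c^2/T+8\nu^2$.

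Now condition on the run, and let $k_p$ be the round kept by party $p$. The final score $t$ has mean $\bar t$ and total variance at most $Pc^2$. By (4),

$$\mathbb E[\mathcal L-V(w)]\le\|w\|^2(2\Gamma+Pc^2).$$

The first part of the proof of Lemma 3 gives $s_p\le\kappa\|t-z_{k_p}\|$. Also,

$$\mathbb E\|t-z_{k_p}\|^2\le2\,\mathbb E\|t-z_w\|^2+2\sum_k\alpha_k\|z_k-z_w\|^2\le2(2\Gamma+Pc^2).$$

Taking expectations over the run finishes the proof. $\square$

### B. Proof of Theorem 2

*a) The value function.* Let $V^*=\inf_{W\setminus\{0\}}V$. Since $\min_\theta\mathcal L(\theta,\cdot)$ is continuous, $V^*\le\mathcal L^*$.

By (5), $\varphi$ is bounded above by the affine function of slope $z_w$ that touches it at $y(z_w)$. Insert this bound into $\mathcal D(z,w')$ and maximize over $z$. For nonzero $w,w'$ this gives

$$V(w')\le V(w)+H(z_w,w')-H(z_w,w).$$

Since $\|\nabla_wH\|\le Pc\kappa_0$ on $\mathcal K\times W$, the function $V$ is $Pc\kappa_0$-Lipschitz. Taking the infimum over $w'$ and using (11) also gives

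$$s_0(z_w,w)^2\le2\ell\,(V(w)-V^*).$$

Let $\mathcal N$ be a maximal $R/P^2$-separated subset of $W\setminus\{0\}$. By volume, $|\mathcal N|\le(3P^2)^C$. The minimizer $w^\circ$ of $V$ on $\mathcal N$ satisfies

$$V(w^\circ)-V^*\le R\kappa_0c/P,\qquad s_0(z_{w^\circ},w^\circ)\le\kappa_0c. \tag{12}$$

*b) The table.* Let $Z$ be a public $c/(4P)$-net of $\mathcal K$ with at most $(9P^2)^m$ points. For every $(z,w)\in Z\times\mathcal N$, the provider receives the sum of the local values $\varphi_p(2\|w\|^2z-2Fw)$. It computes $\hat V(w)=\max_{z\in Z}\mathcal D(z,w)$ and a maximizer $\hat z_w$. The function $\mathcal D(\cdot,w)$ is $2aPc$-Lipschitz on $\mathcal K$ and $a$-strongly concave, so

$$0\le V(w)-\hat V(w)\le ac^2/2\le R\kappa_0c/4,\qquad\|\hat z_w-z_w\|\le c. \tag{13}$$

Define

$$S(w)=\frac{\hat V(w)-\min_{\mathcal N}\hat V}{4R\kappa_0c}+\frac{s_0(\hat z_w,w)}{4\kappa_0c}.$$

By (12) and (13), $S(w^\circ)\le1$, and every $w\in\mathcal N$ satisfies

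$$V(w)-V^*\le R\kappa_0c\,(4S(w)+2),\qquad s_0(z_w,w)\le\kappa_0c\,(4S(w)+1). \tag{14}$$

*c) Sensitivity.* Replace party $p$'s input. On $\mathcal K\times W$ we have $\|y\|\le R\kappa_0$, and $|\varphi_p(y)|\le c\|y\|$. So each $\hat V(w)$ changes by at most $2R\kappa_0c$.

By (5), the old and new maximizers are $z_w=x+\gamma$ and $z'_w=x'+\gamma'$. Here $\|\gamma\|,\|\gamma'\|\le c$, and $x,x'$ are supergradients of $\sum_{q\ne p}\varphi_q$ at $y(z_w)$ and $y(z'_w)$. Concavity gives $\langle x-x',z_w-z'_w\rangle\le0$, so $\|z_w-z'_w\|\le2c$. Thus $\hat z_w$ moves by at most $4c$, and $S$ has sensitivity at most $2$.

*d) Selection.* Put $\varepsilon_0=\sqrt{2\rho}$ and draw $w\in\mathcal N$ with probability proportional to $e^{-\varepsilon_0S(w)/4}$. This exponential mechanism is $\varepsilon_0$-DP [18], hence $\rho$-zCDP. Comparing weights with that of $w^\circ$ gives, for $x\ge0$,

$$\Pr\big[S(w)>1+4(\ln|\mathcal N|+x)/\varepsilon_0\big]\le e^{-x}.$$

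Therefore $c\,(\mathbb ES(w)^2)^{1/2}=O(C\sigma\log2P)$.

The objective bound now follows from (10) and (14). For the active block, (4) at $z=z_w$ and (10) give $\mathbb E\|t(\theta^n)-z_w\|^2\le\Phi$. Combine this with (14) and $s_0(t,w)\le s_0(z_w,w)+\kappa_0\|t-z_w\|$. $\square$

### C. Proof of Theorem 3

As in the lower bounds of [5], we read a private statistic from the outputs of parties whose inputs are public. We then use the fingerprinting identity of [19] with the group-privacy device of [20].

*a) Instances for (a) and (b).* Put $d=m-1$ and $N=\lfloor P/2\rfloor$. Take zero penalties, unit core radii and $F=\frac32RNc\,e_1$.

- There are $N$ *holders*. Holder $p$ has data $x_p\in\{\pm1\}^d\cup\{0\}$ and score $\gamma_p\frac c2(1,x_p/\sqrt d)$ with $|\gamma_p|\le1$. This is a block-term model with $1\times1$ slices.
- The other parties are *balancers*, with score $(0,c\eta_p)$ and $\|\eta_p\|\le1$. To realize this, take $L\times L$ slices with $L^2\ge d$. The first slice is zero and the others are $c$ times orthonormal matrices.

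In both cases the Jacobian has norm at most $\sqrt3\,c$. For any fixed factors, varying the core alone produces every score listed.

Given an output, put $\gamma'_p=\gamma_pw/R$ and $\eta'_p=\eta_pw/R$, and define

$$Y=\frac{c}{2\sqrt d}\sum x_p,\qquad\hat Y=-c\sum\eta'_p,\qquad A=\frac c2\sum(1-\gamma'_p),\qquad u=\frac c{2\sqrt d}\sum\gamma'_px_p-\hat Y.$$

Then $\|Y-\hat Y\|\le A+\|u\|$. The estimate $\hat Y$ depends only on $w$ and the balancers' outputs, so it is $(\varepsilon,\delta)$-DP in the holders' data.

We have $\mathcal L=R^2[(Nc+A)^2+\|u\|^2]$ with $A\ge0$, and $A=0$, $u=0$ is feasible. Hence

$$\mathcal L-\mathcal L^*\ge R^2(A^2+\|u\|^2)\ge\tfrac12R^2\|Y-\hat Y\|^2. \tag{15}$$

Now let $w=R$. Then $t=(Nc/2-A,u)$ and $\nabla_tH=2R^2(-Nc-A,u)$. By changing cores alone we can reach $t'=\frac{Nc}2(1,-u/\|u\|)$, where $u/\|u\|$ is read as $0$ if $u=0$. Each core set is convex with diameter $2$, and the score is linear in the core. Therefore

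$$2\sum_ps_p\ge\langle\nabla_tH,t-t'\rangle\ge R^2Nc\,(A+\|u\|).$$

Since $N\ge P/3$ and $\kappa^2=12R^4c^2$,

$$\frac1P\sum_ps_p^2\ge\frac{\kappa^2}{432}\|Y-\hat Y\|^2. \tag{16}$$

By (15) and (16), it remains to find data with $\mathbb E\|Y-\hat Y\|^2=\Omega(\Phi_*)$.

*b) Fingerprinting.* Put $\Lambda=\ln(1/\delta)$, so that $2\le\Lambda\le d/100$. Set

$$k=\min\{N,\lfloor\Lambda/(2\varepsilon)\rfloor\},\qquad n=\min\{\lfloor\sqrt{d/\Lambda}/10\rfloor,\lfloor N/k\rfloor\}.$$

Then $k,n\ge1$ and $kn\ge\min\{N/2,\sqrt{d\Lambda}/(80\varepsilon)\}$.

Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $X_1,\dots,X_n\in\{\pm1\}^d$ with independent coordinates and mean $\mu$. Give each $X_j$ to $k$ holders, and give $0$ to the remaining holders. Let $\bar X$ be the sample mean, and let $f$ be the projection of $2\sqrt d\,\hat Y/(ckn)$ onto $[-1,1]^d$.

Suppose that $\mathbb E\|f-\bar X\|^2\le d/12$. Differentiating the likelihood gives

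$$\mathbb E\Big[f_i\sum_j(X_{ji}-\mu_i)\,\Big|\,\mu\Big]=(1-\mu_i^2)\,\partial_{\mu_i}\mathbb E[f_i\mid\mu].$$

Integrate by parts in $\mu_i$, sum over $i$, and apply Cauchy–Schwarz:

$$\sum_j\mathbb E\langle f,X_j-\mu\rangle=2\,\mathbb E\langle f,\mu\rangle\ge2\Big(\frac d3-\sqrt{\frac d{12}\cdot\frac d3}\Big)=\frac d3. \tag{17}$$

By group privacy, $f$ is $(\Lambda/2,\delta')$-DP in each $X_j$, where $\delta'\le\delta e^{k\varepsilon}/\varepsilon\le\sqrt\delta/\varepsilon\le1/m$. If $f$ is computed with $X_j$ replaced by an independent copy, Hoeffding's inequality bounds $\Pr[\langle f,X_j-\mu\rangle>x]$ by $e^{-x^2/(2d)}$. The inner product never exceeds $2d$. For the actual $f$ we therefore have

$$\mathbb E\langle f,X_j-\mu\rangle\le\int_0^{2d}\Big(\min\{1,e^{\Lambda/2-x^2/(2d)}\}+\delta'\Big)dx\le\sqrt{d\Lambda}+\sqrt{\pi d/2}+2\le3\sqrt{d\Lambda}.$$

With (17), this forces $n\ge\sqrt{d/\Lambda}/9$, contrary to the choice of $n$.

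So $\mathbb E\|f-\bar X\|^2>d/12$. Since $Y=ckn\bar X/(2\sqrt d)$ and projection does not increase the distance to $\bar X$,

$$\mathbb E\|Y-\hat Y\|^2>(ckn)^2/48=\Omega(\Phi_*).$$

Some fixed dataset attains at least this average. This proves (a) and (b).

*c) Two labels.* Take zero penalties and $F=h[e_1\ e_2]$ with $h=4RPc$, so that $\kappa_0=3h$. Put $k=\min\{P,\lfloor1/\varepsilon\rfloor\}$. In instance $i\in\{1,2\}$, the first $k$ parties have score $\gamma_pce_i$ with $|\gamma_p|\le1$, and the others have score $0$.

In instance $i$ we have $\mathcal L^*\le\|F\|_F^2-2hRkc+R^2k^2c^2$. An output with $|w_i|\le R/\sqrt2$ has $\mathcal L\ge\|F\|_F^2-\sqrt2\,hRkc$, and hence a gap of at least $hRkc/3$.

Let $E=\{|w_1|>|w_2|\}$. Group privacy and $\delta/\varepsilon\le1/9$ give $\Pr_1(E)\le e\Pr_2(E)+e/9$. So either $\Pr_2(E)\ge1/8$ or $\Pr_1(E^c)\ge1/8$. In the corresponding instance, the expected gap is at least $hRkc/24=R\kappa_0kc/72$. This proves (c). $\square$
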